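\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Workflow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\hth}{\hat\theta}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Universality of Model Collapse under Data Accumulation\\
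for Interpolating Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard remedy for \textbf{Model Collapse} is the \textit{augment}
workflow, in which each model is trained on the real data and on all earlier
synthetic data. \citet{dd} showed that, in regular parametric models, this
workflow inflates the asymptotic risk by at most $\pi^2/6$. We determine
exactly when accumulation protects least squares, for an arbitrary
square-integrable distribution of features in a Hilbert space. At almost every
test point there are two possibilities. If its feature vector lies in the span
of finitely many training features, the prediction converges almost surely.
Otherwise the prediction escapes to infinity in probability. Thus
\textit{every} kernel machine that interpolates its growing corpus collapses
at almost every input, although it keeps fitting the real data exactly. This
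includes neural tangent kernels and models that overfit benignly on real data.
No condition on eigenvalues, eigenfunctions or smoothness is needed. The
result holds whenever the corpus grows by a bounded factor per generation, and
fails for every other growth schedule. No positive reweighting of the data
prevents the collapse, while any fixed ridge penalty does. Under a moment
condition, the same interpolating models have bounded risk under the
\textit{discard} workflow, so the familiar ordering of the two workflows is
reversed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on the output of its predecessor inherits the predecessor's
errors and adds its own. In the \textit{discard} workflow, where only the
latest synthetic data are used, these errors can grow without bound
\citep{shumailov,alemohammad,dohmatob}. \citet{gerstgrasser} pointed out that
data on the Internet accumulate, and showed that ordinary linear regression on
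the accumulated corpus loses a factor of at most $\pi^2/6$. \citet{dd} proved
that the same constant governs this \textit{augment} workflow for exponential
family models and asymptotically linear estimators. In their theory, linear
regression serves as the prototype for all these models.

That theory holds the number of parameters fixed as the sample size grows.
Many modern models are instead large enough to fit their training data
exactly. The usual mathematical description of this regime is again linear
regression, now with features in a Hilbert space. It covers kernel machines,
linear heads on frozen representations, and infinitely wide networks in the
tangent kernel regime \citep{jacot}. We therefore ask how far the prototype
itself is protected.

\paragraph{Question 1:} \textit{For which feature distributions does the
augment workflow keep least squares from collapsing?}

\vspace{0.4cm}

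\noindent
One might expect the answer to depend on how well the model generalizes. Some
interpolators are inconsistent on real data, but others are consistent
\citep{bartlett}, and it is tempting to think that these should be safe. One
might also hope to rescue the remaining cases by managing the corpus.
\citet{dd} describe a large class of such strategies through weights on the
data points, for instance weights supplied by a detector of synthetic data.

\paragraph{Question 2:} \textit{When accumulation alone fails, can it be
repaired by reweighting the data, or by changing how fast the corpus grows?}

\vspace{0.4cm}

We answer Question 1 completely. Accumulation protects the prediction at a
test point \textbf{if and only if} finitely many training features span its
feature vector, so no interpolating model is safe. For these models, positive
weights have no effect, and even exponential growth of the corpus does not
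help. An explicit penalty does.

\section{Related works and our contributions}\label{sec:related}

\subsection{Prior works}

The closest works are \citet{gerstgrasser} and \citet{dd}. We use the workflow
of the latter, in which each generation draws new features.
\citet{barzilai} give nonasymptotic guarantees for maximum likelihood on
accumulated data in regular parametric families. They also construct special
families that collapse. \citet{kazdan} observe that kernel density estimation
with a fixed bandwidth deteriorates under accumulation, because each
generation smooths the data again. \citet{amin} and \citet{turgeman} study
corpora that also receive new real data, and \citet{wu} study networks of
interacting models.

For overparameterized regression, \citet{dohmatob} analyze the
\textit{discard} workflow with Gaussian features. \citet{garg} find the
optimal mixture of real and synthetic labels for interpolation and ridge
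regression in a proportional limit. In their schemes the number of training
inputs does not grow across generations.

A separate literature studies interpolation of real, noisy data.
\citet{bartlett} characterize benign overfitting for features with independent
subgaussian principal components. Inconsistency is known for Laplace, Sobolev
and neural tangent kernels in fixed dimension \citep{rakhlin,haas}.
\citet{li} prove a lower bound of order $N^{-\epsilon}$ under eigenvalue and
embedding assumptions. \citet{holzmuller} proves a distribution-free lower
bound in finite dimension, which tends to zero as the dimension grows. These
results concern an error averaged over test points. They do not describe the
path of the prediction at a given test point.

\subsection{Our contributions}

Theorem~\ref{thm:main} is a dichotomy that holds for every square-integrable
feature distribution, at almost every test point and for almost every
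realization of the training features. To our knowledge, it is the first result
showing that accumulation fails for all interpolating kernel machines.
Theorem~\ref{thm:growth} shows that its assumption on corpus growth is
necessary. Lemmas~\ref{lem:weights}--\ref{lem:ridge} draw the consequences for
reweighting, discarding and regularizing.

Several ingredients are borrowed. The martingale representation in
Section~\ref{sec:noise} is recursive least squares. A version of it appears in
\citet{gerstgrasser}, and the same structure underlies martingale posteriors
\citep{fong}. We take from \citet{li} the device of bounding the variance of
an interpolator below by that of a ridge estimator. Ghost samples and the
symmetry of Gaussian mutual information are classical. The new step is
Proposition~\ref{prop:key}, which combines these two tools to obtain an almost
sure statement without any concentration of the Gram matrix.

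\section{Background}\label{sec:background}

\subsection{Notations}

Let $\gH$ be a separable real Hilbert space, and write $y\otimes y$ for the
operator $x\mapsto\ip{y}{x}y$. For features $X_1,X_2,\ldots\in\gH$, put
\[
\gH_N=\spn(X_1,\ldots,X_N),\qquad S_N=\sum_{i\le N}X_i\otimes X_i,\qquad
\gF_N=\sigma(X_1,\ldots,X_N).
\]
The superscript $+$ denotes the Moore--Penrose inverse. At generation $g$ the
corpus has deterministic size $N_g$, where $0=N_0<N_1<N_2<\cdots$. The newest
batch has indices $I_g=\{N_{g-1}+1,\ldots,N_g\}$ and makes up a fraction
$\delta_g=|I_g|/N_g$ of the corpus. \textit{Equal batches} means $N_g=gn$, so
that $\delta_g=1/g$.

\subsection{Preliminaries}

\paragraph{The Workflow.} Workflow~\ref{wf} is the \textit{augment} workflow
of \citet{dd} for least squares, with the dimension and the batch sizes left
free. A kernel machine with feature map $\phi$ is the case where each $X_i$ is
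$\phi$ of a raw input. The least-norm solution is the one that gradient flow
reaches from zero.

\begin{algorithm}[h]
\caption{Least Squares on an Accumulating Corpus}\label{wf}
\begin{algorithmic}[1]
\Require Real data $(X_i,Y_i)$, $i\in I_1$.
\For{$G=1,2,\ldots$}
\State Let $\hth_G$ be the least-norm minimizer of
$\sum_{i\le N_G}(Y_i-\ip{\theta}{X_i})^2$.
\State Set $f_G(x)=\ip{\hth_G}{x}$.
\State For $i\in I_{G+1}$, draw $X_i$ and set $Y_i=f_G(X_i)+\varepsilon_i$.
\State Add these pairs to the corpus.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Spanned points.} Let the features be iid with law $\mu$. For fixed
$x\in\gH$, the event that $x\in\gH_N$ for some $N$ is invariant under finite
permutations of the features. By the Hewitt--Savage law, its probability is
$0$ or $1$. We call $x$ \textit{spanned} if the probability is $1$, and write
$\gC$ for the set of spanned points. If $\gH$ is finite-dimensional, or if
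$\mu$ is discrete, then $\mu(\gC)=1$.

\paragraph{Interpolating models.} We call $\mu$ \textit{interpolating} if
$\mu(\gC)=0$. Equivalently, $X_1,X_2,\ldots$ are almost surely linearly
independent, so that any responses on any finite corpus can be fitted exactly.
Every strictly positive definite kernel with atomless inputs has this
property.

\subsection{Assumptions}

\paragraph{Assumption 1.} The features $X_1,X_2,\ldots$ are iid with law
$\mu$, and $\int\|x\|^2d\mu(x)<\infty$. The test point $X\sim\mu$ is
independent of everything else.

\paragraph{Assumption 2.} The $\varepsilon_i$ are iid with mean zero and
variance $\sigma^2\in(0,\infty)$. The real data, the later features and the
sequence $(\varepsilon_i)$ are mutually independent.

\paragraph{Assumption 3.} There is $Q<\infty$ such that $N_g\le QN_{g-1}$ for
all $g\ge2$.

\paragraph{Comments on assumptions.} Assumption 1 allows dependent
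coordinates, any summable spectrum and inputs on a manifold. It matters that
the features are new in each generation. If one design is reused, as in
\citet{gerstgrasser}, least squares averages the repeated responses and does
not interpolate them. Assumption 2 puts no model on the real responses. It
fixes the noise level of the generator, as in \citet{dohmatob} and
\citet{gerstgrasser}. Assumption 3 includes equal batches, polynomial growth
and exponential growth.

\section{Inherited Noise and Statistical Efficiency}\label{sec:noise}

The prediction of least squares at $x$ from $N$ observations is
$\sum_{i\le N}w_{N,i}(x)Y_i$, where $w_{N,i}(x)=\ip{x}{S_N^+X_i}$. Define
\[
W_N(x)=\sum_{i\le N}w_{N,i}(x)^2=\ip{x}{S_N^+x},\qquad V(N)=\E W_N(X).
\]
Thus $\sigma^2V(N)$ is the usual variance term of the risk on $N$ real
observations with noise variance $\sigma^2$.

The normal equations at generation $g-1$ and the definition of the synthetic
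responses give
$\sum_{i\le N_g}Y_iX_i=S_{N_g}\hth_{g-1}+\sum_{i\in I_g}\varepsilon_iX_i$.
Since $\hth_{g-1}\in\gH_{N_g}$, applying $S_{N_g}^+$ and summing over $g$
yields
\begin{equation}\label{eq:mart}
f_G(x)=f_1(x)+\sum_{g=2}^G\sum_{i\in I_g}w_{N_g,i}(x)\,\varepsilon_i .
\end{equation}
Let $\gA$ be the $\sigma$-field generated by all training features and the
real responses. Given $\gA$, the terms in \eqref{eq:mart} are independent, and
$f_G(x)$ has variance $\sigma^2\tau_G(x)$, where
\[
\tau_G(x)=\sum_{g=2}^Gv_g(x),\qquad v_g(x)=\sum_{i\in I_g}w_{N_g,i}(x)^2 .
\]
For a target $f_0\in L^2(\mu)$, let $\Err_G=\int(f_G-f_0)^2d\mu$. By
exchangeability, $\E v_g(X)=\delta_gV(N_g)$. Hence, with values in
$[0,\infty]$,
\begin{equation}\label{eq:path}
\E\,\Err_G=\E\,\Err_1+\Delta_G,\qquad
\Delta_G=\sigma^2\E\tau_G(X)=\sigma^2\sum_{g=2}^G\delta_gV(N_g).
\end{equation}

Consider Gaussian features in $\R^d$ and equal batches with $n\gg d$. Then
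$V(N)=d/(N-d-1)$, and the $g$th term of the sum is close to $d/(ng^2)$. This
is the $\pi^2/6$ law. One factor $1/g$ is the share of the new batch. The
other comes from the decay of $V$, and this is the factor that interpolation
puts in doubt.

\section{Main results}\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the following holds almost surely, for $\mu$-almost
every $x$.
\begin{enumerate}
\item[(a)] If $x$ is spanned, then $\tau_\infty(x)<\infty$ and $f_G(x)$
converges to a finite limit. More precisely,
$\tau_\infty(x)-\tau_g(x)\le W_{N_g}(x)$ whenever $x\in\gH_{N_g}$.
\item[(b)] If $x$ is not spanned, then $\tau_\infty(x)=\infty$ and, for every
$R<\infty$,
\begin{equation}\label{eq:escape}
\sup_{z\in\R}\ \sP\big(|f_G(x)-z|\le R\ \big|\ \gA\big)\longrightarrow0
\qquad\text{as }G\to\infty .
\end{equation}
\end{enumerate}
In particular, for every interpolating $\mu$, $|f_G(x)|\to\infty$ in
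probability at $\mu$-almost every $x$.
\end{theorem}

\paragraph{Remark.} Section~\ref{sec:idea} outlines the proof, and
Appendix~\ref{app:main} gives it in full.
\begin{enumerate}
\item The criterion is algebraic. Replacing each $X_i$ by its image under a
bounded injective operator can change the spectrum and the generalization
error drastically. It cannot change which predictions collapse.
\item The divergence of $\tau_G(x)$ holds for almost every sequence of
features. It is not an effect of rare ill-conditioned designs, or of a small
set of bad test points.
\item For interpolating $\mu$, every $f_G$ fits every real observation
exactly. The loss on the real training data gives no warning.
\item Part (a) does not use Assumption 3. Part (b) uses no moments of the
noise, only that it is not constant.
\end{enumerate}

Assumption 3 cannot be weakened in part (b).

\begin{theorem}\label{thm:growth}
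Suppose that Assumption 2 holds and $\sup_{g\ge2}N_g/N_{g-1}=\infty$. Then
there is an interpolating Gaussian $\mu$ satisfying Assumption 1 for which
$\Delta_\infty<\infty$, and $f_G(X)$ converges almost surely.
\end{theorem}

A growth schedule therefore makes all interpolating models collapse if and
only if its growth factors are bounded.

\subsection{Implication on prediction}

\begin{lemma}\label{lem:pred}
Under Assumptions 1--3, suppose that $\mu(\gC)<1$. Then $\Err_G\to\infty$ in
probability, for every target $f_0\in L^2(\mu)$.
\end{lemma}

With Gaussian noise there is also an interpretation in terms of comparison of
experiments. By \eqref{eq:mart}, the law of $f_G(x)$ given $\gA$ is
$\mathcal N(f_1(x),\sigma^2\tau_G(x))$. Take two sets of real responses on the
same features, with initial fits $f_1$ and $f_1'$. The total variation
distance between the two laws is at most
\[
\frac{|f_1(x)-f_1'(x)|}{\sigma\sqrt{2\pi\tau_G(x)}},
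\]
which tends to zero at almost every unspanned $x$. In the limit, the
prediction at $x$ carries no information about the real responses, and its
sign is a fair coin.

\subsection{Implication on the choice of workflow}

We first allow weights and other losses, as in \citet{dd}.

\begin{lemma}[Weighted workflows]\label{lem:weights}
Under Assumptions 1--3, let $\mu$ be interpolating. Take $\hth_G$ to be the
least-norm minimizer of
$\sum_{i\le N_G}\omega_{G,i}L(Y_i,\ip{\theta}{X_i})$, where $L(y,\cdot)$ is
uniquely minimized at $y$ and all $\omega_{G,i}>0$. Then \eqref{eq:escape}
holds almost surely for $\mu$-almost every $x$.
\end{lemma}

The weights may depend on the data and on perfect knowledge of which points
are real. An imperfect filter does no better. With equal batches, suppose each
synthetic point is admitted to the corpus by an independent coin with fixed
positive success probability. Given the coins, the nonempty batches satisfy
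Assumption 3, and Theorem~\ref{thm:main} applies.

Next, consider the \textit{discard} workflow, in which $\hth^{dis}_G$ is fitted
to batch $I_G$ alone. Let $K_n=(\ip{X_i}{X_j})_{i,j\le n}$.

\begin{lemma}[\textit{Discard} workflow]\label{lem:discard}
Under Assumptions 1 and 2 with equal batches, let $\mu$ be interpolating and
$\E\Tr K_n^{-1}<\infty$. There is $\kappa<1$ such that, for all $G$,
\[
\E\big[\|\hth^{dis}_G\|^2\ \big|\ \hth_1\big]
\le\kappa^{G-1}\|\hth_1\|^2+\frac{\sigma^2\,\E\Tr K_n^{-1}}{1-\kappa}.
\]
In particular, the expected test error given $\hth_1$ is bounded in $G$.
\end{lemma}

In fixed dimension, \citet{dd} obtain unbounded risk under \textit{discard}
and bounded risk under \textit{augment}. Lemmas~\ref{lem:pred}
and~\ref{lem:discard} give the opposite ordering. This is no reason to discard
data, since the proof also shows that $\E[\hth_G^{dis}\mid\hth_1]\to0$, so the
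signal is forgotten. A better remedy is to keep the data and add a penalty.

\begin{lemma}[Penalized \textit{augment} workflow]\label{lem:ridge}
Under Assumptions 1 and 2, add $\lambda\|\theta\|^2$ to the objective in
Workflow~\ref{wf}, with $\lambda>0$ fixed. For every growth schedule,
$f_G(x)$ converges almost surely at every $x$, and the added risk satisfies
\[
\Delta_\infty(\lambda)\le\sigma^2\,\E\ip{X}{(S_{N_1}+\lambda)^{-1}X}<\infty .
\]
If Assumption 3 holds and $\mu(\gC)<1$, then
$\Delta_\infty(\lambda)\uparrow\infty$ as $\lambda\downarrow0$.
\end{lemma}

Theorem~\ref{thm:growth} and these lemmas are proved in
Appendix~\ref{app:implications}.

\section{Examples}\label{sec:examples}

We take equal batches throughout this section.

\subsection{Linear Splines}

Take uniform inputs on $[0,1]$ and the kernel $\min(s,t)$. The least-norm
interpolant is piecewise linear, vanishes at $0$, and is constant after the
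last input. The average of $W_N$ is $1/3$ on the first gap, $1$ on the last,
and $2/3$ on each of the other $N-1$ gaps. Each gap has mean length
$1/(N+1)$, so $V(N)=2/3$ for every $N$. Hence
\[
\Delta_G=\frac{2\sigma^2}{3}\sum_{g=2}^G\frac1g .
\]
The harmonic series has replaced $\sum g^{-2}$, and $n$ has disappeared from
the formula.

\subsection{Neural Tangent Kernels}

Take uniform inputs on the sphere $\mathbb S^p$, $p\ge2$, and the tangent
kernel of a fully connected ReLU network with biases, as in \citet{haas}. Its
function space is the Sobolev space $H^{(p+1)/2}(\mathbb S^p)$, with an
equivalent norm. The model is therefore interpolating, and it collapses at
almost every input. \citet{haas} show that its excess risk on noisy real data
exceeds a positive constant with probability tending to one. Applied to pure
noise, this gives $\liminf V(N)>0$, so $\Delta_G$ is at least of order
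$\sigma^2\log G$.

Lemma~\ref{lem:discard} applies as well. The entry $(K_n^{-1})_{ii}$ is the
least squared norm of a function equal to $1$ at the $i$th input and $0$ at
the others. A smooth bump bounds it by $O(1/r)$, where $r$ is the distance to
the nearest other input, and $\E(1/r)<\infty$ for $p\ge2$.

\subsection{Benign Overfitting}

Let $\mu$ be centered Gaussian with eigenvalues $1/(j\log^2(j+1))$, and let
the real data follow a linear model with Gaussian noise. \citet{bartlett} show
that $\Err_1\to0$ in probability as $n\to\infty$. Nevertheless, for every $n$,
$\Err_G\to\infty$ in probability as $G\to\infty$. Consistency on real data
does not protect a model from its own output.

\subsection{Large Finite Models}

Suppose $\gH=\R^d$ with $d\ge2n$, and $\mu$ gives no mass to any proper
subspace. Then the predictions converge, but the damage is not bounded
uniformly in $d$. \citet{holzmuller} proves that $V(N)\ge N/(d+1-N)$ for
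$N\le d$. With $m=\lfloor d/n\rfloor$, equation~\eqref{eq:path} gives
\[
\Delta_G\ \ge\ \sigma^2\sum_{g=2}^m\frac{1}{m+1-g}\ \ge\ \sigma^2\log m
\qquad\text{for all }G\ge m .
\]
This error remains after the corpus has grown far beyond the interpolation
threshold.

\section{On the proof of Theorem \ref{thm:main}}\label{sec:idea}

\paragraph{Motivation.} Part (a) is a telescoping sum. Part (b) reduces to
showing that $\sum_kW_{M_k}(x)=\infty$ along geometrically growing sample
sizes $M_k$. The terms may tend to zero, as they do under benign overfitting,
so a constant lower bound is not available. The argument has to use all scales
together.

\paragraph{An information budget.} Regard the kernel as the covariance of a
Gaussian field, observed with a tiny noise variance $\lambda$. At an unspanned
point, the predictive variance after a fixed number of observations stays away
from zero as $\lambda\downarrow0$. After infinitely many observations it
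equals $\lambda$. Its logarithm must therefore fall by about
$\log(1/\lambda)$. On average, no larger fall is possible.

\paragraph{Proof architecture.} Suppose the series converges on a set $B$ of
unspanned points. Small regression weights force the residuals at different
points of $B$ to be almost uncorrelated. Now compare the next batch of data
with a ghost sample that is $J$ times larger. Since the ghosts in $B$ are
almost uncorrelated, the amounts of information that the batch gives about
them add up. By symmetry, the ghosts give the same total information about the
batch, which has $J$ times fewer points. Each ghost in $B$ thus gains roughly
$1/J$ of what a batch point gains from $\log_2J$ further doublings of the
corpus. Summing over scales and comparing with the budget gives
$\mu(B)\lesssim(\log J)/J$. Since $J$ is arbitrary, $\mu(B)=0$.

\section{Discussion}\label{sec:discussion}

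For unpenalized least squares, accumulation prevents collapse exactly at the
points where the training features eventually leave no freedom in the fit.
Elsewhere, each generation writes some sampling noise into the model, later
generations preserve it, and the total is infinite. Keeping the real data is
then insufficient, and regularization is needed even for models that do well
without it on real data.

Our results concern fixed features, additive noise of fixed level, and a
corpus that receives no new real data. They do not cover networks that learn
their features, or logistic models with discrete responses. The divergence can
also be slow, as the spline example shows. A natural next question is how much
new real data an interpolating model needs in order to remain stable.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Setting the stage}

For $\lambda>0$, define the ridge weights
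$w^\lambda_{N,i}(x)=\ip{x}{(S_N+\lambda)^{-1}X_i}$. By the spectral theorem,
\begin{equation}\label{eq:mono}
W_N^\lambda(x):=\sum_{i\le N}w^\lambda_{N,i}(x)^2
=\ip{x}{S_N(S_N+\lambda)^{-2}x}\ \uparrow\ W_N(x)
\qquad\text{as }\lambda\downarrow0 .
\end{equation}
For a finite list $\gS=(y_1,\ldots,y_p)$ of vectors, set
\[
C_\gS=\lambda\Big(\lambda+\sum_iy_i\otimes y_i\Big)^{-1},\qquad
a(x\mid\gS)=\lambda+\ip{x}{C_\gS x}.
\]
This is the predictive variance described in Section~\ref{sec:idea}. For
$\gS=(X_1,\ldots,X_N)$ we write $C_N$ and $a_N(x)$. We use three standard
facts.

\paragraph{Variational formula.} Solving the quadratic minimization gives
\begin{equation}\label{eq:var}
a(x\mid\gS)=\lambda+\min_{c\in\R^p}
\Big\{\Big\|x-\sum_ic_iy_i\Big\|^2+\lambda\|c\|^2\Big\}.
\end{equation}
Hence $a(x\mid\gS)$ decreases as $\gS$ grows, and
$\lambda+\dist(x,\gH_N)^2\le a_N(x)\le\lambda+\|x\|^2$. Moreover,
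$a_N(X)\to\lambda$ almost surely. Indeed, $X$ lies in the support of $\mu$, so
every ball around $X$ contains infinitely many $X_i$. Averaging $q$ features
within distance $r$ of $X$ bounds the minimum in \eqref{eq:var} by
$r^2+\lambda/q$.

\paragraph{Adding one point.} The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
a(x\mid\gS,y)=a(x\mid\gS)-\frac{\ip{x}{C_\gS y}^2}{a(y\mid\gS)},\qquad
0\preceq C_{\gS,y}\preceq C_\gS ,
\end{equation}
and, for $i<N$,
\begin{equation}\label{eq:update}
w^\lambda_{N,N}(x)=\frac{\ip{x}{C_{N-1}X_N}}{a_{N-1}(X_N)},\qquad
w^\lambda_{N,i}(x)=w^\lambda_{N-1,i}(x)
-w^\lambda_{N,N}(x)\,w^\lambda_{N-1,i}(X_N).
\end{equation}

\paragraph{Symmetry of information.} By Schur complements,
$\prod_ia(y_i\mid y_{<i})$ is the determinant of $\lambda I$ plus the Gram
matrix of the list. It does not depend on the order of the list. Comparing the
orders $(\gS,\gU,\gV)$ and $(\gS,\gV,\gU)$, for lists $\gU=(u_i)$ and
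$\gV=(z_j)$, gives
\begin{equation}\label{eq:sym}
\sum_i\log\frac{a(u_i\mid\gS,u_{<i})}{a(u_i\mid\gS,\gV,u_{<i})}
=\sum_j\log\frac{a(z_j\mid\gS,z_{<j})}{a(z_j\mid\gS,\gU,z_{<j})}.
\end{equation}

\subsection{Divergence along geometric sample sizes}

\begin{proposition}\label{prop:key}
Under Assumption 1, let $M_1,M_2,\ldots$ be positive integers with
$2M_k\le M_{k+1}\le Q'M_k$ for some $Q'<\infty$. Then, for $\mu$-almost every
$x\notin\gC$,
\[
\sum_kW_{M_k}(x)=\infty\quad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
For fixed $x$, convergence of the series is invariant under finite
permutations of the features, so it has probability $0$ or $1$. Suppose the
proposition fails. Then there is a deterministic bounded measurable set $B$,
disjoint from $\gC$, with $\mu(B)>0$, such that the series converges almost
surely for each $x\in B$. Put $L_k=M_k-1$, and note that $L_{k+1}\ge2L_k$.

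\medskip\noindent
\textbf{Step 1: for each $x\in B$, almost surely $W_{L_k}(x)\le1/4$ for all
large $k$.}

For $\theta\in\gH_N$, the Cauchy--Schwarz inequality gives
$\ip{\theta}{x}^2\le W_N(x)\ip{\theta}{S_N\theta}$. Take $\theta=S_{N-1}^+x$.
Then $\ip{\theta}{x}=\ip{\theta}{S_{N-1}\theta}=W_{N-1}(x)$ and
$\ip{\theta}{X_N}^2\le W_{N-1}(x)W_{N-1}(X_N)$. Therefore
\[
W_N(x)\ge\frac{W_{N-1}(x)}{1+W_{N-1}(X_N)} .
\]
Let $D_k=\{x\in B:W_{L_k}(x)>1/4\}$. It follows that
\begin{equation}\label{eq:persist}
x\in D_k\ \text{ and }\ W_{L_k}(X_{M_k})\le W_{L_k}(x)
\quad\Longrightarrow\quad W_{M_k}(x)>1/5 .
\end{equation}

We use dominated convergence for conditional expectations
\citep[Section 4.6]{durrett}: if $0\le\xi_k\le1$ and $\xi_k\to0$ almost
surely, then $\E[\xi_k\mid\gF_{L_k}]\to0$ almost surely. First take
$\xi_k=\mu\{x\in B:W_{M_k}(x)>1/5\}$, which tends to zero almost surely by
Fubini's theorem and bounded convergence. The pairs $(x,y)\in D_k^2$ with
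$W_{L_k}(y)\le W_{L_k}(x)$ have measure at least $\mu(D_k)^2/2$. So
\eqref{eq:persist} gives $\E[\xi_k\mid\gF_{L_k}]\ge\mu(D_k)^2/2$, and
$\mu(D_k)\to0$ almost surely.

Next fix $x\in B$ and take $\xi_k=\ind\{W_{M_k}(x)>1/5\}$. Now
\eqref{eq:persist} gives
$\E[\xi_k\mid\gF_{L_k}]\ge\ind_{D_k}(x)\,\mu(B\setminus D_k)$. Since
$\mu(B\setminus D_k)\to\mu(B)>0$, eventually $x\notin D_k$.

\medskip\noindent
\textbf{Step 2: residuals in $B$ are almost uncorrelated.}

Fix $\epsilon\in(0,1)$. By Step 1, there is $m\ge2$ such that the event
\[
\Omega=\Big\{X\in B,\ \ \sum_{k\ge m}W_{M_k}(X)\le\epsilon,\ \
\sup_{k\ge m}W_{L_k}(X)\le\tfrac14\Big\}
\]
has probability at least $\mu(B)-\epsilon$. For $k\ge m$, define
\[
B_k=\Big\{x\in B:\sum_{m\le l<k}W_{M_l}(x)\le\epsilon\Big\},\qquad
\Gamma_k=\{x\in B_k:W_{L_k}(x)\le\tfrac14\}.
\]
The set $B_k$ is determined by $\gF_{M_{k-1}}$, and $\Gamma_k$ by
$\gF_{L_k}$. None of these objects depends on $\lambda$. On $\Omega$, we have
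$X\in\Gamma_k$ for all $k\ge m$. The sum
$\sum_{k\ge m}\ind_{B_k}(X)\min(1,W_{M_k}(X))$ is at most $\epsilon$ on
$\Omega$, is always at most $\epsilon+1$, and vanishes if $X\notin B$. Hence
\begin{equation}\label{eq:stopped}
\sum_{k\ge m}\E\big[\ind_{B_k}(X)\min(1,W_{M_k}(X))\big]\le2\epsilon .
\end{equation}

Now fix $\lambda>0$ and put
\[
e_k=\iint_{\Gamma_k\times\Gamma_k}
\frac{\ip{x}{C_{L_k}y}^2}{a_{L_k}(x)\,a_{L_k}(y)}\,d\mu(x)\,d\mu(y).
\]
We claim that
\begin{equation}\label{eq:energy}
\sum_{k\ge m}M_k\,\E e_k\le16\epsilon .
\end{equation}
Write $M=M_k$ and $w_j=w^\lambda_{M,j}(X)$. For $j\le M$, let $\chi_j$ be the
indicator that $W^\lambda$, computed from the sample $(X_i)_{i\le M,\,i\ne j}$,
is at most $1/4$ at both $X$ and $X_j$.

The integrand in $e_k$ is symmetric and at most $1$. When
$a_{L_k}(y)\le a_{L_k}(x)$, it is also at most
$\ip{x}{C_{L_k}y}^2/a_{L_k}(y)^2$. Substitute $x=X$ and $y=X_M$. By
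\eqref{eq:update}, the last quantity is $w_M^2$. By \eqref{eq:mono},
$\chi_M=1$ whenever $X,X_M\in\Gamma_k$. Thus
\[
\E e_k\le2\,\E\big[\ind_{B_k}(X)\chi_M\min(1,w_M^2)\big].
\]
Permuting the indices in $(M_{k-1},M]$ does not affect $B_k$, and there are at
least $M/2$ of them. Therefore
\begin{equation}\label{eq:exch}
M\,\E e_k\le4\,\E\Big[\ind_{B_k}(X)\sum_{j\le M}\chi_j\min(1,w_j^2)\Big].
\end{equation}
If $\chi_j=1$, then \eqref{eq:update}, with $X_j$ added last, gives
\[
\Big(\sum_{i\ne j}w_i^2\Big)^{1/2}\le\frac{1+|w_j|}{2}.
\]
If some such $j$ has $|w_j|\le1$, then $\sum_iw_i^2\le2$. Otherwise each such
$j$ is the unique index maximizing $|w_i|$, so there is at most one of them.
In both cases the inner sum in \eqref{eq:exch} is at most $2$. It is also at
most $W^\lambda_M(X)\le W_M(X)$, and hence at most $2\min(1,W_M(X))$. Together
with \eqref{eq:stopped}, this proves \eqref{eq:energy}.

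\medskip\noindent
\textbf{Step 3: a ghost sample limits the information gained in $B$.}

Define
\[
\gamma_k(x)=\log\frac{a_{L_k}(x)}{a_{L_{k+1}}(x)},\qquad
\ell(N)=\E\log\frac{a_N(X)}{\lambda},\qquad
t=1+\sup_{x\in B}\log\Big(1+\frac{\|x\|^2}{\lambda}\Big).
\]
Then $0\le\gamma_k\le t$ on $B$, and $\ell$ is finite, nonnegative and
nonincreasing. Fix an integer $s\ge1$ and let $J=2^s$. We claim that
\begin{equation}\label{eq:ghost}
\E\big[\ind_{\Gamma_k}(X)\gamma_k(X)\big]
\le\frac{\ell(L_k)-\ell(L_{k+s+2})}{J}+4tJQ'M_k\,\E e_k .
\end{equation}

Let $\gS=(X_1,\ldots,X_{L_k})$. Let $\gV=(z_1,\ldots,z_b)$ be the next
$b=L_{k+1}-L_k\le Q'M_k$ features. Draw ghosts $U_1,\ldots,U_{Jb}$ iid from
$\mu$, independently of everything else, and examine them in order. Let
$\gU_i$ be the list of ghosts kept before $U_i$ is examined, and put
\[
\rho_i=1-\frac{a(U_i\mid\gS,\gU_i)}{a(U_i\mid\gS)} .
\]
Keep $U_i$ if $U_i\in\Gamma_k$ and $\rho_i\le1/2$. Let $\gU$ be the final list
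of kept ghosts.

A kept ghost $U_j$ has $a(U_j\mid\gS,\gU_j)\ge a(U_j\mid\gS)/2$. Summing
\eqref{eq:sm} over the kept ghosts therefore gives
\[
\ind_{\Gamma_k}(U_i)\rho_i\le2\sum_{j<i}
\ind_{\Gamma_k}(U_i)\ind_{\Gamma_k}(U_j)
\frac{\ip{U_i}{C_{\gS,\gU_j}U_j}^2}{a(U_i\mid\gS)\,a(U_j\mid\gS)} .
\]
Let $\Lambda=\int_{\Gamma_k}(x\otimes x)/a(x\mid\gS)\,d\mu(x)$, a positive
trace-class operator. Given $\gS$ and $U_1,\ldots,U_{j-1}$, the $j$th summand
has expectation
\[
\Tr\big[(\Lambda^{1/2}C_{\gS,\gU_j}\Lambda^{1/2})^2\big]
\le\Tr\big[(\Lambda^{1/2}C_\gS\Lambda^{1/2})^2\big]=e_k .
\]
Here we used that $0\preceq A\preceq A'$ implies $\Tr A^2\le\Tr (A')^2$. Thus
\begin{equation}\label{eq:rho}
\E\big[\ind_{\Gamma_k}(U_i)\rho_i\big]\le2Jb\,\E e_k .
\end{equation}

Let $\mathcal I$ be the common value of the two sides of \eqref{eq:sym} for
these lists $\gS,\gU,\gV$. On the left side, a kept ghost $U_i$ contributes at
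least
\[
\log\frac{(1-\rho_i)\,a(U_i\mid\gS)}{a(U_i\mid\gS,\gV)}
\ge\gamma_k(U_i)-2\rho_i .
\]
A ghost in $\Gamma_k$ that is not kept has $\gamma_k(U_i)\le t\le2t\rho_i$.
Since $t\ge1$,
\begin{equation}\label{eq:lowerI}
\sum_{i\le Jb}\ind_{\Gamma_k}(U_i)\gamma_k(U_i)
\le\mathcal I+2t\sum_{i\le Jb}\ind_{\Gamma_k}(U_i)\rho_i .
\end{equation}
On the right side of \eqref{eq:sym}, monotonicity gives
\[
\mathcal I\le\sum_{j\le b}
\log\frac{a(z_j\mid\gS)}{a(z_j\mid\gS,U_1,\ldots,U_{Jb},z_{<j})}.
\]
The list in each denominator is an iid sample independent of $z_j$. Its length
is at most $L_k+(J+1)b\le2^{s+1}L_{k+1}\le L_{k+s+2}$. Hence
$\E\mathcal I\le b\,(\ell(L_k)-\ell(L_{k+s+2}))$. Take expectations in
\eqref{eq:lowerI}, use \eqref{eq:rho}, and divide by $Jb$. This proves
\eqref{eq:ghost}.

\medskip\noindent
\textbf{Step 4: summing over scales.}

On $\Omega$, the terms $\ind_{\Gamma_k}(X)\gamma_k(X)$ for $k\ge m$ telescope
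to $\log(a_{L_m}(X)/\lambda)$, because $a_N(X)\to\lambda$. Summing
\eqref{eq:ghost} and using \eqref{eq:var} and \eqref{eq:energy}, we obtain
\[
\E\Big[\ind_\Omega\log\Big(1+\frac{\dist(X,\gH_{L_m})^2}{\lambda}\Big)\Big]
\le\frac{s+2}{2^s}\,\ell(0)+64\cdot2^sQ'\epsilon\,t .
\]
Divide by $\log(1/\lambda)$ and let $\lambda\downarrow0$. On the right,
$t/\log(1/\lambda)\to1$ and $\ell(0)\le\log(1+\E\|X\|^2/\lambda)$. On the
left, $\dist(X,\gH_{L_m})>0$ almost surely on $\Omega$, since no point of $B$
is spanned. Fatou's lemma gives
\[
\mu(B)-\epsilon\le\sP(\Omega)\le\frac{s+2}{2^s}+64\cdot2^sQ'\epsilon .
\]
Let $\epsilon\downarrow0$ and then $s\to\infty$. We get $\mu(B)=0$, a
contradiction.
\end{proof}

\subsection{Passing to the generations of the workflow}

\begin{lemma}\label{lem:transfer}
Under Assumptions 1 and 3, $\tau_\infty(x)=\infty$ almost surely for
$\mu$-almost every $x\notin\gC$.
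\end{lemma}

\begin{proof}
Put $p_g(x)=\delta_g\min(1,W_{N_g}(x))$. We first show that
$\sum_gp_g(x)=\infty$. For $g\ge2$,
\[
\delta_g\le\log(N_g/N_{g-1})\le Q\delta_g ,
\]
so $\sum_g\delta_g=\infty$. Since $\delta_g<1$, we can split the generations
$g\ge2$ into consecutive blocks, on each of which the $\delta_g$ sum to a
number in $[1,2]$. Across one block, $\log N_g$ increases by between $1$ and
$2Q$. Independently of the features, choose $g_k$ from the $2k$th block with
probabilities proportional to $\delta_g$. For every outcome, the numbers
$M_k=N_{g_k}$ satisfy $e\le M_{k+1}/M_k\le e^{6Q}$.

Apply Proposition~\ref{prop:key} and Fubini's theorem. For $\mu$-almost every
$x\notin\gC$ and almost every feature sequence,
$\sum_k\min(1,W_{M_k}(x))=\infty$ for almost every choice of the $g_k$. The
mean of this sum over the choices is at most $\sum_gp_g(x)$, which is
therefore infinite.

Fix such an $x$. Let $\gG_g$ be the $\sigma$-field of events in the feature
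sequence that are invariant under permutations of $X_1,\ldots,X_{N_g}$. These
fields decrease in $g$. The variable
\[
\tilde v_g=\frac{v_g(x)}{\max(1,W_{N_g}(x))}\in[0,1]
\]
is $\gG_{g-1}$-measurable, and $p_g(x)$ is $\gG_g$-measurable. Averaging over
permutations gives $\E[\tilde v_g\mid\gG_g]=p_g(x)$. Since $e^{-u}\le1-u/2$ on
$[0,1]$, we have $\E[e^{-\tilde v_g}\mid\gG_g]\le e^{-p_g(x)/2}$. Conditioning
successively on $\gG_2,\gG_3,\ldots,\gG_G$ yields
\[
\E\exp\Big(\sum_{g=2}^G\big(p_g(x)/2-\tilde v_g\big)\Big)\le1 .
\]
By Fatou's lemma, the event that $\sum_gp_g(x)=\infty$ and
$\sum_g\tilde v_g<\infty$ is null. As $v_g(x)\ge\tilde v_g$, the lemma
follows.
\end{proof}

\subsection{Completing the proof}

\paragraph{Part (b).} We use the following form of the Kolmogorov--Rogozin
inequality \citep{esseen}. If $\xi_i$ are finitely many independent real
variables and $\xi_i'$ are independent copies, then for an absolute constant
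$c$,
\[
\sup_z\sP\Big(\Big|\sum_i\xi_i-z\Big|\le R\Big)
\le c\Big(\sum_i\E\min\big(1,(\xi_i-\xi_i')^2/R^2\big)\Big)^{-1/2}.
\]
Apply it to \eqref{eq:mart}, given $\gA$. For $u,u'\ge0$ we have
$\min(1,uu')\ge\min(1,u)\min(1,u')$. So the sum on the right is at least
\[
\E\min\big(1,(\varepsilon-\varepsilon')^2/R^2\big)\sum_{g=2}^G\min(1,v_g(x)),
\]
where $\varepsilon,\varepsilon'$ are independent noise variables. The first
factor is positive because the noise is not constant. The second tends to
infinity by Lemma~\ref{lem:transfer}. This proves \eqref{eq:escape}.

\paragraph{Part (a).} Suppose $x\in\gH_{N_{g-1}}$. Put $A=S_{N_{g-1}}$,
$A'=S_{N_g}$, $y=A^+x$ and $y'=(A')^+x$, so that $Ay=A'y'=x$. Expanding
$\ip{y'-y}{A(y'-y)}\ge0$ gives $\ip{y'}{Ay'}\ge2\ip{y'}{x}-\ip{y}{x}$. Hence
\begin{equation}\label{eq:tele}
v_g(x)=\ip{y'}{(A'-A)y'}\le\ip{x}{A^+x}-\ip{x}{(A')^+x}.
\end{equation}
The right side is $W_{N_{g-1}}(x)-W_{N_g}(x)$, and summing gives the stated
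bound. A spanned $x$ almost surely lies in some $\gH_{N_g}$, so
$\tau_\infty(x)<\infty$. Given $\gA$, the series in \eqref{eq:mart} then has
independent centered terms with summable variances, and it converges almost
surely. \qed

\section{Implications on workflows}\label{app:implications}

\subsection{Proof of Theorem \ref{thm:growth}}

We place the interpolation thresholds of successive blocks of coordinates
inside the large jumps of the schedule. Choose $1\le g_1<g_2<\cdots$ with
$N_{g_l+1}\ge4^{l+3}N_{g_l}$. Put $g_0=p_0=0$ and
\[
d_l=2^{l+4}N_{g_l},\qquad p_l=d_1+\cdots+d_l\le2d_l .
\]
Then $N_{g_l+1}\ge2^{l+1}p_l$. Let $X$ have independent centered Gaussian
coordinates, arranged in consecutive blocks. Block $l$ has $d_l$ coordinates
of variance $s_l$, where $s_1=1$ and $s_{l+1}=s_l/(2d_{l+1})$. Then
$\sum_{j>l}s_jd_j\le s_l$. So $\E\|X\|^2<\infty$, and the law is interpolating
because its covariance has infinite rank.

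Fix $g_{l-1}<g\le g_l$, and write $N=N_g$, $p=p_{l-1}$, $d=d_l$ and $s=s_l$.
Then $4p\le N\le d/32$. Let $\nu_j$ be the variance of coordinate $j$. The Gram
matrix of the first $N$ features is $K=\sum_j\nu_j\zeta_j\zeta_j^\top$, with
$\zeta_j$ iid standard Gaussian in $\R^N$, and
\[
V(N)=\E\sum_j\nu_j^2\|K^{-1}\zeta_j\|^2 .
\]
Write $K=ZDZ^\top+K'$ and $K'=sZ'Z'^\top+K''$. Here
$D=\mathrm{diag}(\nu_1,\ldots,\nu_p)$, the matrices $Z$ and $Z'$ are standard
Gaussian of sizes $N\times p$ and $N\times d$, and $\E\Tr K''\le Ns$. The
matrices $Z,Z',K''$ are independent.

The coordinates $j>p$ contribute at most
\[
s\,\E\Tr(K^{-1}K'K^{-1})\le s\,\E\Tr K^{-1}\le\E\Tr(Z'Z'^\top)^{-1}
=\frac{N}{d-N-1}\le\frac{2N}{d}.
\]
If $p>0$, put $F=D^{-1}+Z^\top K'^{-1}Z$. The Woodbury identity gives
$K^{-1}ZD=K'^{-1}ZF^{-1}$. Hence
\begin{align*}
\sum_{j\le p}\nu_j^2\|K^{-1}\zeta_j\|^2
&=\Tr(F^{-1}Z^\top K'^{-2}ZF^{-1})\\
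&\le\|K'^{-1}\|\Tr F^{-1}
\le\|K'^{-1}\|\,\|K'\|\Tr(Z^\top Z)^{-1}.
\end{align*}
The last trace is independent of $K'$ and has mean $p/(N-p-1)\le2p/N$. Also,
\[
\|K'^{-1}\|\,\|K'\|\le\|(Z'Z'^\top)^{-1}\|\,
\big(\|Z'Z'^\top\|+s^{-1}\Tr K''\big).
\]
For $d\ge32N$, the standard tail bounds for Gaussian singular values
\citep[Section 10]{halko} give $\E\|Z'Z'^\top\|^2=O(d^2)$ and
$\E\|(Z'Z'^\top)^{-1}\|^2=O(d^{-2})$, with absolute constants. So the right
side has bounded mean. For an absolute constant $c$, we conclude that
\[
V(N_g)\le\frac{2N_g}{d_l}+\frac{c\,p_{l-1}}{N_g}.
\]
For any $h\ge1$, telescoping gives $\sum_{g\ge h}\delta_g/N_g\le2/N_h$.
Therefore
\[
\sum_{g_{l-1}<g\le g_l}\delta_gV(N_g)
\le\frac{2N_{g_l}}{d_l}+\frac{2c\,p_{l-1}}{N_{g_{l-1}+1}}
\le2^{-l-3}+2c\,2^{-l}.
\]
This is summable in $l$. By \eqref{eq:path}, $\Delta_\infty<\infty$. Thus
$\tau_\infty(X)<\infty$ almost surely, and \eqref{eq:mart} converges at $X$.
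\qed

\subsection{Proofs of Lemmas \ref{lem:pred} and \ref{lem:weights}}

Fix $R$. By \eqref{eq:escape} and bounded convergence, the expected
$\mu$-measure of $\{x\notin\gC:|f_G(x)-f_0(x)|\le R\}$ tends to zero. So
$\Err_G\ge R^2(1-\mu(\gC))/2$ with probability tending to one. Since $R$ is
arbitrary, Lemma~\ref{lem:pred} follows.

For Lemma~\ref{lem:weights}, linear independence of the features allows all
terms of the objective to be minimized at once. Since the weights are
positive, the minimizers are exactly the interpolants. By induction on $G$,
the workflow coincides with Workflow~\ref{wf}. \qed

\subsection{Proof of Lemma \ref{lem:discard}}

Let $\Pi_g$ be the orthogonal projection onto the span of batch $g$. The
operator $\E\Pi_1$ is positive with trace $n$, so its norm $\kappa\le1$ is an
eigenvalue. If $\kappa=1$, a corresponding unit eigenvector lies almost surely
in the span of batch $1$, and also in the span of batch $2$. This contradicts
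linear independence, so $\kappa<1$.

The estimator $\hth^{dis}_g$ is $\Pi_g\hth^{dis}_{g-1}$ plus the least-norm
interpolant of the noise in batch $g$. Given the features and the past, this
interpolant has mean zero. Its expected squared norm is
$\sigma^2\E\Tr K_n^{-1}$. Since batch $g$ is independent of the past,
\[
\E\big[\|\hth^{dis}_g\|^2\ \big|\ \text{past}\big]
\le\kappa\|\hth^{dis}_{g-1}\|^2+\sigma^2\E\Tr K_n^{-1}.
\]
Iterating gives the bound. The test error is at most
$2\|\hth_G^{dis}\|^2\E\|X\|^2+2\int f_0^2\,d\mu$. The same recursion gives
$\E[\hth^{dis}_G\mid\hth_1]=(\E\Pi_1)^{G-1}\hth_1\to0$. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}

The normal equations are now
$(S_{N_g}+\lambda)\hth_g=\sum_{i\le N_g}Y_iX_i$. So \eqref{eq:mart} and
\eqref{eq:path} hold with the ridge weights, and
\[
\Delta_\infty(\lambda)=\sigma^2\sum_{g\ge2}\delta_g\,\E W^\lambda_{N_g}(X).
\]
Inequality~\eqref{eq:tele} holds for every $x$, with $A=S_{N_{g-1}}+\lambda$
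and $A'=S_{N_g}+\lambda$. Summing it bounds the ridge version of
$\tau_\infty(x)$ by $\ip{x}{(S_{N_1}+\lambda)^{-1}x}\le\|x\|^2/\lambda$. This
proves the convergence and the upper bound. Finally, \eqref{eq:mono} and
monotone convergence give
$\Delta_\infty(\lambda)\uparrow\sigma^2\E\tau_\infty(X)$ as
$\lambda\downarrow0$. Under Assumption 3 with $\mu(\gC)<1$, this limit is
infinite by Theorem~\ref{thm:main}. \qed

\end{document}
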